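\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=2.6cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathcal F}
\newcommand{\se}{\operatorname{se}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The price of bootstrap coverage accuracy with length-biased data when the density is positive at the origin}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In regular problems the bootstrap improves the coverage accuracy of a confidence limit at no first-order cost in precision. We show that this is impossible with length-biased data, and we find the exact cost. The target is the mean, a value of the distribution function or a similar integral of a density that is positive at the origin and H\"older of order $s$ near it. If an asymptotically normal one-sided limit has coverage error $o(n^{-\beta})$ locally uniformly, its asymptotic variance is at least $1+2\beta$ times the variance needed for asymptotically correct coverage, which is of order $\log n/n$. For every $\beta<s/2$, a slightly randomised iterated bootstrap with a suitable boundary bandwidth attains this bound up to a factor arbitrarily close to one. For $\beta>s/2$, no limit with that accuracy stays within $O_P(\sqrt{\log n/n})$ of the target. We also show that two smooth bootstrap schemes proposed for length-biased data, used with their usual pilot orders, are inconsistent for the mean at these densities.
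\end{abstract}

\section{Introduction}

Many sampling schemes find large units more easily than small ones. A long fibre is more likely to be picked from a yarn, see \citet{Cox1969}, and a long illness is more likely to be detected by screening, see \citet{Zelen1969}. If the variable of interest has density $f$ on $[0,\infty)$ and mean $\mu$, the observations $Y_1,\ldots,Y_n$ are then independent with the length-biased density
\[
f_Y(y)=\frac{yf(y)}{\mu},\qquad y>0.
\]
The standard remedy gives each observation a weight proportional to $1/Y_i$. This leads to the estimators of the mean and the distribution function of \citet{Cox1969} and to the kernel density estimator of \citet{Jones1991}.

\citet{Borrajo2017} proposed two smooth bootstrap schemes for this model and used them to select the bandwidth of Jones' estimator. Their theory assumes at least six finite moments of $1/Y$. The root-$n$ theory of \citet{Vardi1982} and \citet{Gill1988} needs two, and \citet{Efromovich2004} takes the biasing function bounded away from zero. However, $E[Y^{-2}]=\mu^{-1}\int y^{-1}f(y)dy$ is infinite as soon as $f$ is continuous and positive at the origin. This is the case for the exponential distribution, and for the four Normal and Normal mixture models simulated by \citet{Borrajo2017}, once they are restricted to the positive axis. We ask what the bootstrap, or any other method, can achieve at such densities.

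The main argument for the bootstrap is its accuracy. In regular problems a one-sided limit based on the Normal approximation has coverage error $O(n^{-1/2})$, the bootstrap-$t$ has error $O(n^{-1})$, and each iteration gains a further factor $n^{-1/2}$; see \citet{Beran1987}, \citet{HallMartin1988} and \citet{Hall1992}. All these limits agree to first order, so accuracy costs only computation.

With length-biased data it costs observations. Let $\theta=\int\psi f$, with $\psi$ smooth near the origin and of at most linear growth, and let $f$ be H\"older of order $s$ near the origin. Suppose that $d=\mu f(0)(\theta-\psi(0))^2$ is positive. We prove that, among asymptotically normal one-sided limits for $\theta$ with locally uniform coverage error $o(n^{-\beta})$, the infimum of the asymptotic variances is
\begin{equation}\label{eq:frontier}
\frac{1+2\beta}{2s+2}\;d\;\frac{\log n}{n},\qquad 0\le\beta<\frac s2 .
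\end{equation}
Thus, when $s>2$, a coverage error of order $n^{-1/2}$ doubles the sample size needed for a given precision, and an error of order $n^{-1}$ triples it. As $\beta$ increases to $s/2$, \eqref{eq:frontier} increases to the variance of Cox's estimator. Beyond $s/2$ the rate itself is lost. The lower bound is a consequence of an inequality that holds for arbitrary limits, normal or not. The upper bound rests on a non-asymptotic coverage inequality for a randomised iterated bootstrap, which needs no Cram\'er condition.

Several lines of earlier work are related. The consistency of the bootstrap for a mean with infinite variance was studied by \citet{Athreya1987} and \citet{GineZinn1989}, and the accuracy of particular approximations by \citet{HallJing1998}. For inverse probability weighting, \citet{KhanTamer2010} showed that small probabilities destroy the root-$n$ rate, and \citet{MaWang2020} obtained asymptotically valid intervals from subsampling, trimming and a local polynomial bias correction. Our boundary correction is of the same kind. The rate $\sqrt{\log n/n}$, with a constant that depends on the smoothness, is known from Wicksell's problem, see \citet{GolubevLevit1998}. The case $\beta=0$ of \eqref{eq:frontier} is the analogue of that phenomenon and serves here only as the baseline. Uniform coverage errors were studied by \citet{HallJing1995} for means and by \citet{Calonico2022} within a class of local polynomial intervals. Lower bounds on the variance of point estimators with small bias are due to \citet{Low1995} and \citet{Derumigny2023}. We know of no earlier result, for length-biased data or otherwise, that gives the first-order efficiency constant as a non-trivial function of the exponent of the coverage error.

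Section 2 states the lower bound and the results on resampling. Section 3 chooses the bandwidth that attains the bound. Sections 4 and 5 contain conclusions and extensions, and the proofs are in the appendices.

\section{Theoretical developments}

Fix $s>0$ and let $r_s=\lceil s\rceil-1$. We write $\|\cdot\|_s$ for the H\"older norm on $[0,1]$, that is, the sum of the supremum norms of the derivatives of orders $0,\ldots,r_s$ and the H\"older constant of order $s-r_s$ of the last one. The parameter of interest and its coefficient of difficulty are
\[
\theta(f)=\int\psi(y)f(y)dy,\qquad d(f)=\mu f(0)\,(\theta(f)-\psi(0))^2 .
\]
We work under the following hypotheses:
\begin{itemize}
\item[(A.1)] $\psi$ is measurable, $|\psi(y)|/(1+y)$ is bounded, and $\psi$ is H\"older of order $s$ on some interval $[0,y_0]$, $0<y_0\le1$;
\item[(A.2)] $f$ belongs to the class $\F$ of densities on $[0,\infty)$ with $\|f\|_s\le R$, $\mu\le R$ and $d(f)\ge1/R$, where $R$ is fixed.
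\end{itemize}
The choice $\psi(y)=y$ gives the mean, and $\psi=1_{[0,t]}$ gives the distribution function at $t>0$. A translate of a smooth kernel gives the smoothed density that Jones' estimator targets at a fixed bandwidth. No smoothness of $f$ is assumed outside $[0,1]$.

We call $f$ \emph{interior} if the three inequalities in (A.2) are strict. Neighbourhoods refer to the norm $\|f\|_s+\int(1+y)|f(y)|dy$. The standard Normal density and distribution function are $\phi$ and $\Phi$, and
\[
z_\gamma=\Phi^{-1}(\gamma),\qquad \sigma_n=\sqrt{\frac{\log n}{n}},\qquad \kappa_\beta=\frac{1+2\beta}{2s+2}.
\]

An upper confidence limit $U_n$ is any statistic, possibly depending on an auxiliary random variable independent of the data. It has \emph{accuracy $\beta\ge0$ at level $\gamma\in(0,1)$} on a set $\mathcal G\subset\F$ if
\[
\sup_{f\in\mathcal G}\left|P_f(\theta(f)\le U_n)-\gamma\right|=o(n^{-\beta}).
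\]
Accuracy $0$ means asymptotically correct coverage. Lower limits are obtained by changing the sign of $\psi$.

\begin{theorem}\label{th:lower}
Assume (A.1). Let $f_0$ be interior, put $\theta_0=\theta(f_0)$, and let $U_n$ have accuracy $\beta$ at level $\gamma$ on a neighbourhood of $f_0$.
\begin{itemize}
\item[(i)] If $\beta\le s/2$, then for every $x\in(0,1]$,
\begin{equation}\label{eq:lower}
\limsup_{n\to\infty}P_{f_0}\left(\theta_0\le U_n<\theta_0+x\sigma_n\right)\le\frac{\phi(z_\gamma)}{\sqrt{\kappa_\beta\, d(f_0)}}\,x+Cx^2,
\end{equation}
where $C$ depends only on $s$ and $d(f_0)$.
\item[(ii)] If $\beta>s/2$, then $|U_n-\theta_0|/\sigma_n\to\infty$ in $P_{f_0}$-probability.
\end{itemize}
\end{theorem}

The probability in \eqref{eq:lower} measures how much more often the false value $\theta_0+x\sigma_n$ is excluded than the true one. Its slope at $x=0$ is a local measure of shortness in the sense of \citet{Neyman1937}. For $\beta>0$ the theorem also holds with coverage error $O(n^{-\beta})$, as is seen by applying it to exponents increasing to $\beta$. For limits of the usual kinds it gives bounds on variance and length.

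\begin{corollary}\label{cor:length}
Assume (A.1), let $f_0$ be interior and let $\beta\le s/2$.
\begin{itemize}
\item[(i)] If $U_n$ is as in Theorem \ref{th:lower} and $(U_n-\theta_0)/\sigma_n$ converges under $f_0$ to a Normal law with variance $v$, then $v\ge\kappa_\beta d(f_0)$.
\item[(ii)] For each $\gamma\in[\gamma_1,\gamma_2]\subset(0,1)$, let $U_n(\gamma)$ have accuracy $\beta$ at level $\gamma$ on a neighbourhood of $f_0$. Suppose that $(U_n(\gamma)-U_n(\gamma_1))/\sigma_n\to l(\gamma)$ in $P_{f_0}$-probability, where $l$ is non-random, continuous and non-decreasing. Then
\[
l(\gamma_2)\ge(z_{\gamma_2}-z_{\gamma_1})\sqrt{\kappa_\beta\, d(f_0)} .
\]
\end{itemize}
\end{corollary}

Part (ii) needs no normality. It applies to methods whose critical values stabilise, and it bounds the length of the interval $[U_n(\gamma_1),U_n(\gamma_2)]$.

Coverage errors are often stated for one density at a time. Weakening the requirement in this way does not remove the obstruction.

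\begin{corollary}\label{cor:pointwise}
Assume (A.1) and let $\beta>0$. Suppose that $P_f(\theta(f)\le U_n)=\gamma+O(n^{-\beta})$ for each interior $f$, with a constant that may depend on $f$. Then the conclusions of Theorem \ref{th:lower} hold for all $f_0$ in a dense open subset of the interior densities.
\end{corollary}

\subsection{Resampling methods}

\subsubsection{Smooth bootstraps with the weights $1/Y$}

Let $\hat\mu=(n^{-1}\sum_iY_i^{-1})^{-1}$ be Cox's estimator and let $K_g=g^{-1}K(\cdot/g)$. The first scheme of \citet{Borrajo2017} is based on Jones' estimator, and the second on the ordinary kernel estimator of $f_Y$. They resample from
\[
\frac yn\sum_{i=1}^n\frac{K_g(y-Y_i)}{Y_i}\qquad\text{and}\qquad\frac1n\sum_{i=1}^nK_g(y-Y_i),
\]
respectively. We restrict both functions to $y>0$ and normalise them. Stars refer to the bootstrap distribution. We assume:
\begin{itemize}
\item[(A.3)] $K$ is a continuous symmetric density supported in $[-1,1]$, $K(0)>0$, and the pilot $g$ is non-random and of exact order $n^{-\rho}$, $0<\rho<1/2$.
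\end{itemize}

\begin{theorem}\label{th:smooth}
Assume (A.2) with $\psi(y)=y$, so that $d(f)=\mu^3f(0)$, and (A.3). Then $(\hat\mu-\mu)/\sigma_n$ converges in law to $N(0,d(f)/2)$, whereas:
\begin{itemize}
\item[(i)] in the first scheme, with $\mu^\ast=1/E^\ast[1/Y^\ast]$, the bootstrap law of $(\hat\mu^\ast-\mu^\ast)/\sigma_n$ converges weakly in probability to $N(0,(1+2\rho)d(f)/4)$;
\item[(ii)] in the second scheme, $P^\ast(|\hat\mu^\ast-\tilde\mu|\le A\sigma_n)\to0$ in probability for every $A>0$ and every consistent estimator $\tilde\mu$ of $\mu$.
\end{itemize}
\end{theorem}

With a pilot of order $n^{-1/7}$, the first scheme recovers only $9/14$ of the variance. The second does not reproduce the rate. These densities lie outside the hypotheses of \citet{Borrajo2017}, so their results are not contradicted.

\subsubsection{An iterated bootstrap with bounded weights}\label{sec:iter}

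Let $W$ be a weight function such that $W$ and $\psi W$ are bounded. For a law $P$ of $Y$ define
\[
\vartheta(P)=\frac{E_P[\psi W]}{E_P[W]},\qquad \varsigma^2(P)=E_P\left[(\psi-\vartheta(P))^2W^2\right],\qquad \se(P)=\frac{\varsigma(P)}{\sqrt n\,E_P[W]} .
\]
Call $P$ \emph{regular} if $E_P[W]>0$ and $\varsigma(P)>0$. Let $P_n$ be the empirical law of $n$ draws from a regular $P$, and put $T_n=(\vartheta(P)-\vartheta(P_n))/\se(P_n)$, with $T_n=0$ if $P_n$ is not regular.

Fix $\eta>0$. Start from the constant $c_0=z_\gamma\sqrt{1+\eta^2}$ and put $c_{k+1}(P)=c_k(P)+t_k(P)$, where $t_k(P)$ is the unique solution $t$ of
\begin{equation}\label{eq:calib}
E_P\,\Phi\left(\frac{c_k(P_n)+t-T_n}{\eta}\right)=\gamma .
\end{equation}
Set $t_k(P)=0$ if $P$ is not regular. With $Z$ standard Normal and independent of the data, the confidence limit is
\begin{equation}\label{eq:limit}
U_n=\vartheta(P_n)+\se(P_n)\left(c_k(P_n)+\eta Z\right),
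\end{equation}
and $U_n=0$ if $P_n$ is not regular.

Computing $c_k(P_n)$ takes $k$ nested levels of ordinary resampling. The case $k=0$ is the Normal approximation and $k=1$ is the bootstrap-$t$. The iteration is the additive one of \citet{HallMartin1988}. The small noise $\eta Z$ replaces Cram\'er's condition; smoothing by added noise is familiar from lattice data, see \citet{Lahiri1993}.

\begin{theorem}\label{th:iter}
There is a constant $C$, depending only on $k$, $\eta$ and $\gamma$, such that for all $n$, $\psi$, $W$ and regular $P$ the limit \eqref{eq:limit} satisfies
\[
\left|P(\vartheta(P)\le U_n)-\gamma\right|\le C\,\eps(P)^{k+1},
\]
where
\[
\eps(P)=\frac1{\sqrt n}\operatorname*{ess\,sup}_P\,\max\left\{\frac{|(\psi-\vartheta(P))W|}{\varsigma(P)},\frac{|W|}{E_P[W]}\right\}.
\]
\end{theorem}

\section{Bandwidth selection}

We keep the weight $1/y$ above a bandwidth $h$ and replace it by a polynomial below $h$. Fix an integer $r\ge r_s$ and let $J$ be the polynomial of degree at most $r$ with
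\begin{equation}\label{eq:J}
\int_0^1u^j\,(uJ(u)-1)\,du=0,\qquad j=0,\ldots,r.
\end{equation}
It exists and is unique because the matrix $(\int_0^1u^{i+j+1}du)_{i,j}$ is positive definite. For example, $J=2$ when $r=0$ and $J(u)=6(1-u)$ when $r=1$. Define
\[
W_h(y)=\begin{cases}h^{-1}J(y/h),&0<y\le h,\\ 1/y,&y>h.\end{cases}
\]

\begin{theorem}\label{th:upper}
Assume (A.1). Let $U_n$ be the limit \eqref{eq:limit} with $W=W_h$ and $h=n^{-\kappa}$, where $\kappa_0\le\kappa<1/2$. Then
\[
\sup_{f\in\F}\left|P_f(\theta(f)\le U_n)-\gamma\right|=O\left(\frac{h^{s+1}}{\sigma_n}+(nh^2)^{-(k+1)/2}\right).
\]
Moreover, for every $f\in\F$, the variable $(U_n-\theta(f))/\sigma_n$ converges in law to $N(z_\gamma\sqrt v,v)$, where $v=(1+\eta^2)\kappa\, d(f)$. If the same $Z$ is used at two levels, then $(U_n(\gamma_2)-U_n(\gamma_1))/\sigma_n\to(z_{\gamma_2}-z_{\gamma_1})\sqrt v$ in probability.
\end{theorem}

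For $\kappa=\kappa_\beta$ we have $h^{s+1}/\sigma_n=n^{-\beta}/\sqrt{\log n}$ and $nh^2=n^{(s-2\beta)/(s+1)}$. Together with Corollary \ref{cor:length} this gives \eqref{eq:frontier}.

\begin{corollary}\label{cor:frontier}
Assume (A.1) and let $0\le\beta<s/2$. If
\[
h=n^{-(1+2\beta)/(2s+2)}\qquad\text{and}\qquad k+1>\frac{2\beta(s+1)}{s-2\beta},
\]
then \eqref{eq:limit} has accuracy $\beta$ on $\F$ and limiting variance $(1+\eta^2)\kappa_\beta d(f)$ at every $f\in\F$. Since $\eta>0$ is arbitrary, both bounds in Corollary \ref{cor:length} are sharp at every interior density.
\end{corollary}

Table \ref{tab} shows some cases. Its entries are asymptotic values computed from the corollary.

\begin{table}[ht]
\centering
\begin{tabular}{cccccc}\hline
$s$&$\beta$&$h$&sufficient $k$&length relative to $\beta=0$&length relative to Cox\\\hline
2&0&$n^{-1/6}$&0&1&0.58\\
2&$1/2$&$n^{-1/3}$&3&$\sqrt2$&0.82\\
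4&0&$n^{-1/10}$&0&1&0.45\\
4&$1/2$&$n^{-1/5}$&1&$\sqrt2$&0.63\\
4&1&$n^{-3/10}$&5&$\sqrt3$&0.77\\\hline
\end{tabular}
\caption{Bandwidth, number of resampling levels and limiting interval length as $\eta\to0$. The last column, $\sqrt{2\kappa_\beta}$, compares with a Normal interval of variance $d(f)\sigma_n^2/2$.}\label{tab}
\end{table}

\begin{remark}
The procedure does not use $s$ once $\kappa$, $r$ and $k$ are fixed. A given $\kappa<1/2$ yields accuracy $\beta=\kappa(s+1)-1/2$ for every $s\le r+1$ that makes this number non-negative, provided that $k$ is large enough. For each such $s$ its variance is the least compatible with that accuracy, up to the factor $1+\eta^2$.
\end{remark}

\section{Conclusions}

When a length-biased density is positive at the origin, each dyadic range of small observations contributes the same amount to the variance of an inverse-weighted mean. Smoothness allows the ranges below $n^{-\kappa_0}$ to be replaced by extrapolation, and the resulting bias is negligible to first order. It is not negligible for coverage. Theorem \ref{th:lower} shows that no calibration can avoid this: a limit with accuracy $\beta$ must respond to all the ranges down to $n^{-\kappa_\beta}$, and it inherits their noise. For $\beta<s/2$ the randomised iterated bootstrap pays essentially nothing more. Choosing the boundary bandwidth therefore amounts to choosing between length and accuracy.

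\section{Further extensions}

Theorem \ref{th:iter} applies to any known biasing function. Suppose that $Y$ has density proportional to $y^\alpha f(y)$, with $0<\alpha<1$, and that $\psi$ is bounded. Use the weight $y^{-\alpha}$ above $h$ and $h^{-\alpha}J(y/h)$ below it, with $u^\alpha J(u)$ in place of $uJ(u)$ in \eqref{eq:J}. The calculation in Appendix \ref{app:upper} then gives a bias $O(h^{s+1})$ and $\eps(P)=O(h^{-\alpha}n^{-1/2})$, while $\varsigma^2(P)$ has a finite limit that does not depend on $h$. Every accuracy $\beta<(s+1-\alpha)/(2\alpha)$ is thus available at the same asymptotic variance. The price in \eqref{eq:frontier} comes from the divergence of $\int_0 dy/y$.

Our results have the following limits. Accuracy penalises overcoverage as well as undercoverage, as is usual in bootstrap theory, so the lower bound does not restrict deliberately conservative intervals. It concerns each tail separately, and it does not cover two-sided intervals for which only the total coverage is controlled. For limits outside Corollary \ref{cor:length} we bound local shortness, and we do not claim that expected length grows by the same factor. We leave open whether the bound is attained at $\beta=s/2$, and whether the noise $\eta Z$ can be removed.

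\appendix

\section{Proof of Theorem \ref{th:lower}}

Throughout the appendices $L=\log n$. Here we write $d_0=d(f_0)$. For a non-negative function $p$, the symbols $\theta(p)$, $P_p$ and $E_p$ refer to the density $p/\int p$.

Call a sequence $p=p_n$ \emph{close} if $p-f_0$ vanishes outside $[0,2/L]$ and $\|p-f_0\|_s\to0$. Since $f_0(0)>0$, a close sequence is eventually non-negative, and $p/\int p$ converges to $f_0$ in norm. The coverage error is therefore $o(n^{-\beta})$ along every close sequence. We shall prove that, for every close $p$ and $x\in(0,1]$,
\begin{equation}\label{eq:claim}
\limsup_{n\to\infty}P_p\left(\theta(p)\le U_n<\theta(p)+x\sigma_n\right)\le\frac{\phi(z_\gamma)\,x}{\sqrt{\kappa_\beta d_0}}\,1_{\{\beta\le s/2\}}+Cx^2 .
\end{equation}
Part (i) is the case $p=f_0$.

\medskip\noindent\emph{Perturbations.} Put $t=\theta(p)+x\sigma_n$. Given a function $u$, its \emph{normalisation} is the multiple $w$ of $u$ with $\int(\psi-t)w=\sigma_n\int p$. Since $\int(\psi-t)p=-x\sigma_n\int p$, any two normalised functions satisfy
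\begin{equation}\label{eq:null}
\theta(p+aw+a'w')=t\qquad\text{whenever }a+a'=x.
\end{equation}

Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. For $0<\kappa\le1/2$ define
\[
u_\kappa(y)=\frac{\chi(n^\kappa y)\,(1-\chi(Ly))}{y}.
\]
This function is non-negative and supported in $[n^{-\kappa},2/L]$. Its $j$th derivative is $O(n^{\kappa(j+1)})$, so $\|u_\kappa\|_s=O(n^{\kappa(s+1)})$ by interpolation. Moreover,
\[
\int u_\kappa\sim\kappa L,\qquad\int yu_\kappa^2\sim\kappa L,\qquad\int yu_\kappa\le2/L .
\]
As $\psi$ is continuous at $0$ and $t\to\theta_0$, the normalisation of $u_\kappa$ is
\[
w^{(\kappa)}=(1+o(1))\,\frac{\sigma_n\,u_\kappa}{(\psi(0)-\theta_0)\kappa L}.
\]
Hence
\begin{equation}\label{eq:wsize}
\|w^{(\kappa)}\|_\infty=O\big(n^{\kappa-1/2}L^{-1/2}\big)=o(1),\qquad\|w^{(\kappa)}\|_s=O\big(n^{\kappa(s+1)-1/2}L^{-1/2}\big).
\end{equation}
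Write $w_0=w^{(\kappa_0)}$ and, when $\beta\le s/2$, $w_1=w^{(\kappa_\beta)}$. Then $\|w_0\|_s\to0$ and $n^{-\beta}\|w_1\|_s\to0$. In particular $\bar p=p+xw_0$ is close, and $\theta(\bar p)=t$. We write $\bar E$ for $E_{\bar p}$.

\medskip\noindent\emph{Likelihood ratios.} For $w\in\{w_0,w_1,w_1-w_0\}$ let
\[
\ell_w=\frac w{\bar p}-\bar E\left[\frac w{\bar p}(Y)\right],\qquad M_w=\sum_{i=1}^n\ell_w(Y_i),
\]
where $w/\bar p=0$ off the support of $w$. Under $\bar p$ an observation has density $y\bar p/\int y\bar p$. Thus, for $w=w^{(\kappa)}$, we have $\bar E[w/\bar p]=O(\sigma_n/L^2)=o(n^{-1/2})$ and
\[
n\bar E[\ell_w^2]=n\,\frac{\int yw^2/\bar p}{\int y\bar p}+o(1)\longrightarrow\frac1{\kappa d_0}.
\]
By \eqref{eq:wsize} and Lindeberg's theorem, $M_w$ converges in law to $N(0,1/(\kappa d_0))$.

For $|\tau|\le1$, the likelihood ratio of $\bar p+\tau w$ to $\bar p$ is exactly $\prod_i(1+\tau'\ell_w(Y_i))$, where $\tau'=\tau/(1+\tau\bar E[w/\bar p])=\tau(1+o(1))$. When the product is expanded, its terms are orthogonal. Those of degree at least two have total second moment at most $e^a-1-a$, with $a=n\tau'^2\bar E[\ell_w^2]$. Therefore $I=1_{\{U_n<t\}}$ satisfies
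\begin{equation}\label{eq:expand}
E_{\bar p+\tau w}[I]=\bar E[I]+\tau'\bar E[IM_w]+O(\tau^2).
\end{equation}
Both $\bar E[I]$ and $P_p(U_n<\theta(p))$ tend to $1-\gamma$. Taking $w=w_0$ and $\tau=-x$ gives
\begin{equation}\label{eq:slope}
P_p(\theta(p)\le U_n<t)\le-x\bar E[IM_{w_0}]+Cx^2+o(1),
\end{equation}
where $C$ depends only on $\kappa_0d_0$.

\medskip\noindent\emph{The case $\beta\le s/2$.} Suppose first that $\beta>0$, and take $\tau=n^{-\beta}$. The sequence $\bar p+\tau(w_1-w_0)$ is close, and its parameter is $t$ by \eqref{eq:null}. So the expectations of $I$ under it and under $\bar p$ are both $1-\gamma+o(\tau)$. Dividing \eqref{eq:expand} by $\tau$, we find
\[
\bar E[IM_{w_0}]=\bar E[IM_{w_1}]+o(1).
\]
For $\beta=0$ this holds trivially, because $w_1=w_0$.

The variable $N=-\sqrt{\kappa_\beta d_0}\,M_{w_1}$ is asymptotically standard Normal and has bounded second moment. Since $IN\le(N-z_\gamma)_++z_\gamma I$,
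\[
\limsup\bar E[IN]\le\{\phi(z_\gamma)-z_\gamma(1-\gamma)\}+z_\gamma(1-\gamma)=\phi(z_\gamma).
\]
Now \eqref{eq:slope} gives \eqref{eq:claim}.

\medskip\noindent\emph{The case $\beta>s/2$.} Let $b=n^{-1/2}/L$ and $\tau=n^{-\beta}$, and let $w_2$ be the normalisation of $1-\chi(y/b)$. Then
\[
\tau\|w_2\|_s=O(\tau\sigma_nb^{-s-1})=O(n^{s/2-\beta}L^{s+3/2})\to0,\qquad n\int y|w_2|=O(n\sigma_nb)\to0 .
\]
By the first bound, $\bar p+\tau(w_2-w_0)$ is close, and its parameter is $t$. By the second, the law of the sample under it is within $o(\tau)$ in total variation of the law under $\bar p-\tau w_0$. Hence $E_{\bar p-\tau w_0}[I]=\bar E[I]+o(\tau)$, and \eqref{eq:expand} yields $\bar E[IM_{w_0}]\to0$. Again \eqref{eq:slope} gives \eqref{eq:claim}.

\medskip\noindent\emph{Part (ii).} Fix positive integers $A$ and $m$, and let $x=1/m$. For $-Am\le j<Am$ put
\[
t_j=\theta_0+jx\sigma_n,\qquad B_j=\{t_j\le U_n<t_j+x\sigma_n\}.
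\]
The construction of $\bar p$, applied with $f_0$ and $jx$ in place of $p$ and $x$, gives a close sequence $p_j$ with $\theta(p_j)=t_j$. By \eqref{eq:claim}, $\limsup P_{p_j}(B_j)\le Cx^2$.

The likelihood ratio of $f_0$ to $p_j$ has the form $\prod_i(1+\tau'\ell(Y_i))$, with $|\tau'|\le2A$, $E_{p_j}[\ell]=0$, $\|\ell\|_\infty\to0$ and $nE_{p_j}[\ell^2]\to1/(\kappa_0d_0)$. Its third moment is $(1+3\tau'^2E_{p_j}[\ell^2]+\tau'^3E_{p_j}[\ell^3])^n$, whose upper limit is bounded independently of $j$ and $m$. H\"older's inequality gives $\limsup P_{f_0}(B_j)\le C_Ax^{4/3}$. Summing over $j$,
\[
\limsup P_{f_0}(|U_n-\theta_0|<A\sigma_n)\le2AC_Am^{-1/3}.
\]
Letting $m\to\infty$ completes the proof.

\section{Proofs of Corollaries \ref{cor:length} and \ref{cor:pointwise}}

\noindent\emph{Corollary \ref{cor:length}(i).} If $v>0$, correct coverage forces the limiting mean to be $z_\gamma\sqrt v$. Dividing \eqref{eq:lower} by $x$ and letting $x\to0$ gives $v^{-1/2}\le(\kappa_\beta d_0)^{-1/2}$. If $v=0$, the limiting mean would be zero and the left side of \eqref{eq:lower} would equal $\gamma$ for all $x$, which is impossible.

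\medskip\noindent\emph{Corollary \ref{cor:length}(ii).} Let $\gamma<\gamma'$ and $\Delta=l(\gamma')-l(\gamma)<x\le1$. Then
\begin{align*}
\gamma'-\gamma&\le\limsup P_{f_0}\left(U_n(\gamma)<\theta_0\le U_n(\gamma')\right)\\
&\le\limsup P_{f_0}\left(\theta_0\le U_n(\gamma')<\theta_0+x\sigma_n\right).
\end{align*}
Applying \eqref{eq:lower} and letting $x\downarrow\Delta$, we obtain
\[
\frac{\gamma'-\gamma}{\phi(z_{\gamma'})}\le\frac{\Delta}{\sqrt{\kappa_\beta d_0}}+\frac{C\Delta^2}{\phi(z_{\gamma'})}.
\]
Sum over a partition of $[\gamma_1,\gamma_2]$ and let its mesh tend to zero. The left side tends to $\int d\gamma/\phi(z_\gamma)=z_{\gamma_2}-z_{\gamma_1}$. The quadratic terms vanish because $l$ is continuous and monotone.

\medskip\noindent\emph{Corollary \ref{cor:pointwise}.} The interior densities form an open subset of the complete metric space of densities with finite norm, so Baire's theorem applies to them. Let $\mathcal E_m$ be the set of interior $f$ such that, for all $n$,
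\[
P_f(\theta(f)<U_n)\le\gamma+mn^{-\beta}\qquad\text{and}\qquad P_f(\theta(f)\le U_n)\ge\gamma-mn^{-\beta}.
\]
The map $\theta$ is continuous, and for fixed $n$ the map $f\mapsto P_f$ is continuous in total variation. Hence the first probability is lower semicontinuous in $f$ and the second is upper semicontinuous. The sets $\mathcal E_m$ are therefore relatively closed. They cover the interior densities, so the union of their topological interiors is dense and open.

Let $f$ lie in an open ball contained in $\mathcal E_m$. Since $d(f)>0$, we can add to $f$ small multiples of a smooth bump near the origin, with the appropriate sign, and normalise, to obtain $f_j\to f$ with $\theta(f_j)<\theta(f)$. Then
\[
P_f(\theta(f)\le U_n)\le\limsup_jP_{f_j}(\theta(f_j)<U_n)\le\gamma+mn^{-\beta}.
\]
So the coverage error is at most $mn^{-\beta}$ throughout the ball. It remains to apply Theorem \ref{th:lower} with exponents increasing to $\beta$.

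\section{Proof of Theorem \ref{th:smooth}}

Put $q=f/\mu$ and $b=n^{-1/2}L^{-1/4}$. Suppose that $n$ variables $Y_i$ are drawn from a density $yq_n(y)$ on $(0,\infty)$ with
\begin{equation}\label{eq:cltcond}
\int q_n\to\frac1\mu,\qquad\int_0^bq_n=o(n^{-1/2}),\qquad\frac1L\int_b^\infty\frac{q_n(y)}ydy\to a>0 .
\end{equation}
The probability that some $Y_i\le b$ is at most $nb\int_0^bq_n\to0$. Truncating $1/Y_i$ to $\{Y_i>b\}$ changes its mean by $o(\sigma_n)$. The truncated variables have variance $(a+o(1))L$ and are bounded by $1/b=o(\sqrt{nL})$. By Lindeberg's theorem and the delta method, the harmonic mean, centred at $1/\int q_n$ and divided by $\sigma_n$, tends in law to $N(0,\mu^4a)$. For $q_n=q$ we have $a=q(0)/2$, which proves the first assertion.

\medskip\noindent\emph{First scheme.} Let $\hat q(y)=n^{-1}\sum_iK_g(y-Y_i)/Y_i$. Over the whole line, $\int\hat q=1/\hat\mu$ and $\int y\hat q=1$. For $-g\le y\le1/2$,
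\[
E[\hat q(y)]=q(0)\int_{-\infty}^{y/g}K+O\big((|y|+g)^{\min(s,1)}\big).
\]
Thus the mass of $\hat q$ on the negative axis is $O_P(g)$, the normalising constant of the resampling density tends to one, and $\int_0^b\hat q=O_P(b)$.

Treating the observations below and above $b$ separately, we have, uniformly in $0\le y\le1/2$,
\[
E\left|\hat q(y)-E[\hat q(y)]\right|\le Cb/g+C\sqrt{L/(ng^2)}\to0 .
\]
The integral $\int_{-\infty}^{y/g}K$ equals $1/2+O(y/g)$ for $0\le y\le g$ and equals $1$ for $y>g$. Therefore
\[
\int_b^\infty\frac{\hat q(y)}ydy=q(0)\left\{\frac12\log\frac gb+\log\frac1g\right\}+o_P(L)=\frac{1+2\rho}4\,q(0)L+o_P(L).
\]
So \eqref{eq:cltcond} holds in probability for the resampling density, and (i) follows by passing to almost surely convergent subsequences.

\medskip\noindent\emph{Second scheme.} Choose $a_0>0$ such that $K$ is bounded away from zero on $[-a_0,a_0]$. The number of observations in $[0,a_0g]$ is binomial, with mean of exact order $ng^2\to\infty$. Hence, for some $c>0$ and with probability tending to one, the resampling density is at least $cg$ on $(0,a_0g]$.

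Let $\lambda=A'n\sigma_n$ with $A'$ fixed, so that $1/\lambda=o(g)$. Each of the events $\{1/Y^\ast>2\lambda\}$ and $\{1/Y^\ast<\lambda\}$ then has bootstrap probability at least $cg/(2\lambda)$, and an interval of length $\lambda$ misses one of these two ranges. The Kolmogorov--Rogozin inequality, see \citet{Petrov1995}, states that if $n$ i.i.d.\ variables give probability at most $1-\delta$ to every closed interval of length $\lambda$, then their sum gives probability at most $C(n\delta)^{-1/2}$ to every such interval. For $\sum_i1/Y_i^\ast=n/\hat\mu^\ast$ this bound is $O(\sqrt{\sigma_n/g})\to0$. When $\tilde\mu\ge\mu/2$, the event in (ii) confines $n/\hat\mu^\ast$ to an interval of length $\lambda$, for a suitable $A'$. This proves (ii).

\section{Proof of Theorem \ref{th:iter}}\label{app:iter}

We expand expectations of smooth functions, in the manner of \citet{GotzeHipp1978}, and keep track of the dependence on $P$. Write $\eps=\eps(P)$. All bounds are uniform in $n$, $\psi$, $W$ and $P$, and are asserted for $\eps$ below a constant. This suffices because coverage errors are at most one.

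\medskip\noindent\emph{Notation.} Let
\[
\xi=\frac{(\psi-\vartheta(P))W}{\sqrt n\,\varsigma(P)},\qquad\zeta=\frac W{nE_P[W]}.
\]
Then $E\xi=0$, $nE\xi^2=nE\zeta=1$, $|\xi|\le\eps$ and $|\zeta|\le\eps/\sqrt n$. It follows that $1/n\le\eps^2$ and $|\zeta|\le\eps^2$. For a pair $a=(i,j)\ne(0,0)$ of non-negative integers, put $|a|=i+2j$ and
\[
X_a=\xi^i\zeta^j,\qquad m_a=nEX_a,\qquad S_a=\sum_{l=1}^nX_a(Y_l),\qquad D_a=S_a-m_a .
\]
Thus $m_{10}=0$ and $m_{20}=m_{01}=1$. We abbreviate $D=D_{10}$. We have
\begin{equation}\label{eq:Xa}
|X_a|\le\eps^{|a|},\qquad nEX_a^2\le\eps^{2|a|-2}.
\end{equation}
By the Cauchy--Schwarz inequality, $|m_a|\le\eps^{|a|-2}$ for $|a|\ge3$. Rosenthal's inequality, see \citet{Petrov1995}, states that $E|D_a|^p\le C_p\{(nEX_a^2)^{p/2}+nE|X_a|^p\}$ for $p\ge2$. Hence every $L^p$ norm of $D_a$, $p<\infty$, is $O(\eps^{|a|-1})$.

Give the symbols $m_a$ (for $|a|\ge3$), $1/n$ and $D_a$ the \emph{degrees} $|a|-2$, $2$ and $|a|-1$, respectively. A monomial of degree $\nu$ then has all these norms $O(\eps^\nu)$. The polynomials below have coefficients that do not depend on $n$, $\psi$, $W$ or $P$.
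\begin{itemize}
\item A \emph{functional} $c(P)$ has order $\nu$ if, for every $N$, it equals $\pi+O(\eps^N)$ for a polynomial $\pi$ in the $m_a$ and $1/n$ whose monomials all have degree at least $\nu$.
\item A \emph{statistic} $X$ has order $\nu$ if, for every $N$, we have $P(|X-\pi|>\eps^N)=O(\eps^N)$ for a polynomial $\pi$ in the $m_a$, $1/n$ and the $D_a$ whose monomials all have degree at least $\nu$.
\end{itemize}
Call an event \emph{negligible} if its probability is $O(\eps^N)$ for every $N$. By Markov's inequality, a statistic of order $\nu$ is at most $\eps^{\nu-1/4}$ in absolute value outside a negligible event. Consequently orders add under multiplication. By Taylor's formula, if $X$ has order $1$, then so has $(1+X)^b-1$ for each real $b$.

\medskip\noindent\emph{Passing from $P$ to $P_n$.} Put $\lambda=D/S_{01}$ and
\[
V^2=\sum_{l=1}^n(\xi-\lambda\zeta)^2(Y_l)=1+D_{20}-2\lambda S_{11}+\lambda^2S_{02}.
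\]
Then $S_{01}-1$ and $V-1$ have order $1$, and $\lambda$ has order $0$. Outside a negligible event $P_n$ is regular, and direct substitution gives
\begin{equation}\label{eq:T}
T_n=-D/V,\qquad\se(P_n)/\se(P)=V/S_{01}.
\end{equation}
In particular $T_n+D$ has order $1$.

The analogues of $\xi$ and $\zeta$ for $P_n$ are $(\xi-\lambda\zeta)/V$ and $\zeta/S_{01}$. Hence $\eps(P_n)\le2\eps$ outside a negligible event, and for $a=(i,j)$,
\[
m_a(P_n)=V^{-i}S_{01}^{-j}\sum_{p=0}^i\binom ip(-\lambda)^pS_{i-p,\,j+p}.
\]
For $|a|\ge3$, the term $p=0$ differs from $m_a$ by a statistic of order $|a|-1$, and each term with $p\ge1$ has order $|a|+p-2$. So $m_a(P_n)-m_a$ has order $|a|-1$, which is one more than the degree of $m_a$. We conclude that
\begin{equation}\label{eq:gain}
c(P_n)-c(P)\text{ has order }\nu+1\text{ whenever the functional }c\text{ has order }\nu .
\end{equation}

Let $G(x)=\Phi((c_0+x)/\eta)$. Its derivatives are Schwartz functions, and $EG(Z)=\gamma$.

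\begin{lemma}\label{lem:moments}
Let $H$ be a Schwartz function. The functional $E[H(D)D_{a_1}\cdots D_{a_r}]$ has order $\sum_l(|a_l|-1)$. The functionals $EH(D)-EH(Z)$ and $EG(D)-\gamma$ have order $1$.
\end{lemma}

\noindent\emph{Proof.} Let $|t|\le\eps^{-1/4}$, so that $|Ee^{\mathrm it\xi}-1|\le1/2$. For $u\in\mathbb R^r$ near zero define
\[
\Lambda(t,u)=n\log E\exp\Big(\mathrm it\xi+\sum_lu_l(X_{a_l}-EX_{a_l})\Big).
\]
For $B\subset\{1,\ldots,r\}$ write $\partial_B=\prod_{l\in B}\partial/\partial u_l$ and $|a_B|=\sum_{l\in B}|a_l|$. Differentiating $e^\Lambda$ gives
\begin{equation}\label{eq:partition}
E\left[e^{\mathrm itD}D_{a_1}\cdots D_{a_r}\right]=e^{\Lambda(t,0)}\sum_{\mathcal B}\prod_{B\in\mathcal B}\partial_B\Lambda(t,0),
\end{equation}
where $\mathcal B$ runs over the partitions of $\{1,\ldots,r\}$.

Consider $\partial_t^p\partial_B\Lambda(t,0)$. If $p+|B|\le1$, it vanishes at $t=0$. Suppose that $p+|B|\ge2$. Then it is $n$ times a fixed linear combination of products of ratios $E[e^{\mathrm it\xi}\,\cdot\,]/Ee^{\mathrm it\xi}$, among which $p$ copies of $\xi$ and the centred $X_{a_l}$, $l\in B$, are distributed. Bound two of these factors in $L^2$ and the others uniformly. By \eqref{eq:Xa},
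\begin{equation}\label{eq:cum}
|\partial_t^p\partial_B\Lambda(t,0)|\le C\eps^{p+|a_B|-2}.
\end{equation}
At $t=0$ this derivative is $\mathrm i^pn$ times a joint cumulant, which is not affected by the centring. By the formula for cumulants in terms of moments, it is a linear combination of terms $n^{1-j}m_{b_1}\cdots m_{b_j}$ with $\sum|b_l|=p+|a_B|$. It is therefore a homogeneous polynomial of degree $p+|a_B|-2\ge|a_B|-|B|$.

Fix $N\ge1$. Expand $\Lambda(t,0)$ and each $\partial_B\Lambda(t,0)$ in $t$ up to the power $N+1$. By \eqref{eq:cum} the remainders are $O(|t|^{N+2}\eps^N)$. Also $|\Lambda(t,0)+t^2/2|\le C|t|^3\eps\le1$, so the exponential of this quantity can be expanded with remainder $O((|t|^3\eps)^N)$. Thus \eqref{eq:partition} equals
\[
e^{-t^2/2}\left\{\pi(t)+O\big(\eps^N(1+|t|)^C\big)\right\}.
\]
Here $\pi(t)$ is a polynomial in $t$ whose coefficients are polynomials in the $m_a$ and $1/n$, with all monomials of degree at least $\sum_l(|a_l|-1)$. When $r=0$, the monomials of $\pi(t)-1$ have positive degree, and both $\pi(t)-1$ and the remainder carry a factor $t^3$.

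Write $H(x)=\int\widehat H(t)e^{\mathrm itx}dt$ and integrate against $\widehat H$. The range $|t|>\eps^{-1/4}$ contributes $O(\eps^N)$, because $\widehat H$ decreases rapidly and $E|D_{a_1}\cdots D_{a_r}|$ is bounded. This proves the assertions on $H$. For $G$, apply the case $r=0$ in the identity
\[
EG(D)-EG(Z)=\int\widehat{G'}(t)\,\frac{Ee^{\mathrm itD}-e^{-t^2/2}}{\mathrm it}\,dt .\qquad\square
\]

\begin{lemma}\label{lem:shift}
Let $H$ be $G$ or one of its derivatives. If the statistics $Q$ and $X$ have orders $1$ and $\nu\ge1$, then the functional $E[H(D+Q+X)-H(D+Q)]$ has order $\nu$.
\end{lemma}

\noindent\emph{Proof.} Since $H$ is bounded and Lipschitz, we may replace $Q$ and $X$ by their approximating polynomials at a cost $O(\eps^N)$. Taylor's formula at $D$ then gives
\[
\sum_{p=1}^{N-1}\frac1{p!}E\left[H^{(p)}(D)\{(Q+X)^p-Q^p\}\right]+O\left(E|Q|^N+E|X|^N\right).
\]
The remainder is $O(\eps^N)$. All monomials in the braces have degree at least $\nu$, so Lemma \ref{lem:moments} applies. \hfill$\square$

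\medskip\noindent\emph{Induction.} Put $Q_k=c_k(P_n)-c_0-(T_n+D)$. Equation \eqref{eq:calib} reads
\[
EG(D+Q_k+t_k(P))=\gamma .
\]
Let $e_k(P)=EG(D+Q_k)-\gamma$. Up to the probability of a negligible event, $e_k$ is the coverage error of \eqref{eq:limit}. We show by induction that $Q_k$ has order $1$ and $e_k$ has order $k+1$, which proves the theorem. For $k=0$ this follows from \eqref{eq:T} and the two lemmas.

Assume the statement for $k$. We first show that $t_k$ has order $k+1$. Let $b_p=EG^{(p)}(D+Q_k)$ and $\bar b_p=EG^{(p)}(Z)$. By the lemmas, $b_p-\bar b_p$ has order $1$. Since $\bar b_1>0$ and $G''$ is bounded, the increasing function $t\mapsto EG(D+Q_k+t)$ has derivative at least $\bar b_1/2$ on a fixed neighbourhood of zero. Hence $|t_k|\le C|e_k|=O(\eps)$. Taylor's formula now gives $t_k=\Psi(t_k)+O(\eps^N)$, where
\[
\Psi(t)=-\frac1{\bar b_1}\Big\{e_k+(b_1-\bar b_1)t+\sum_{p=2}^{N-1}\frac{b_p}{p!}t^p\Big\}.
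\]
We have $\Psi(0)=O(\eps)$, and $\Psi$ has Lipschitz constant $O(\eps)$ on any range $|t|\le C\eps$. So $t_k$ differs by $O(\eps^N)$ from the $N$th iterate of $\Psi$ at zero. That iterate is a polynomial in $e_k$ and the $b_p$, and it is divisible by $e_k$. Therefore $t_k$ has order $k+1$.

By \eqref{eq:gain}, the statistic $X=t_k(P_n)-t_k(P)$ has order $k+2$. Put $Q=Q_k+t_k(P)$, which has order $1$. Then $Q_{k+1}=Q+X$ has order $1$, and by the definition of $t_k$,
\[
e_{k+1}=E[G(D+Q+X)-G(D+Q)].
\]
Lemma \ref{lem:shift} shows that $e_{k+1}$ has order $k+2$. This completes the induction.

\section{Proof of Theorem \ref{th:upper}}\label{app:upper}

Let $P$ be the law of $Y$ and let $q=f/\mu$. All bounds are uniform in $f\in\F$. Since $f\le R$ on $[0,1]$, the mean $\mu$ is bounded away from zero. Also $\theta=\theta(f)$ is bounded, and $q$ and $\psi q$ have bounded H\"older norms on $[0,y_0]$.

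For $a=1$ or $a=\psi$,
\[
E_P[aW_h]-\int aq=\int_0^ha(y)q(y)\,(yW_h(y)-1)\,dy=O(h^{s+1}),
\]
because by \eqref{eq:J} the Taylor polynomial of $aq$ at zero contributes nothing. Hence
\[
E_P[W_h]=1/\mu+O(h^{s+1}),\qquad\vartheta(P)=\theta+O(h^{s+1}).
\]
The ranges $y\le h$ and $y\ge y_0$ contribute $O(1)$ to $\varsigma^2(P)$, the latter by the growth condition in (A.1). Therefore
\[
\varsigma^2(P)=\int_h^{y_0}(\psi(y)-\vartheta(P))^2\,\frac{q(y)}y\,dy+O(1)=\frac{d(f)}{\mu^2}\,\kappa L+O(1).
\]
Since $W_h$ and $\psi W_h$ are $O(1/h)$, the law $P$ is regular for large $n$, and
\[
\se(P)=(1+o(1))\,\sigma_n\sqrt{\kappa\, d(f)},\qquad\eps(P)=O\big((nh^2)^{-1/2}\big)\to0 .
\]

Put $\Delta_n=(\theta-\vartheta(P))/\se(P_n)$. By \eqref{eq:T}, outside a negligible event $P_n$ is regular, $\Delta_n=O(h^{s+1}/\sigma_n)$, and
\begin{equation}\label{eq:U}
U_n-\theta=\se(P_n)\left\{c_k(P_n)+\eta Z-T_n-\Delta_n\right\}.
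\end{equation}
Given the data, the probabilities of $\{\theta\le U_n\}$ and $\{\vartheta(P)\le U_n\}$ differ by at most $|\Delta_n|/\eta$. The coverage bound now follows from Theorem \ref{th:iter}.

Finally, $\kappa\ge\kappa_0$ gives $h^{s+1}/\sigma_n\le L^{-1/2}$, so $\Delta_n\to0$ in probability. By Appendix \ref{app:iter}, $c_k(P_n)\to c_0$, $T_n+D\to0$ and $\se(P_n)/\se(P)\to1$ in probability. By Lindeberg's theorem $D$ is asymptotically standard Normal, and it is independent of $Z$. The braces in \eqref{eq:U} therefore converge in law to $N(z_\gamma\sqrt{1+\eta^2},1+\eta^2)$, which gives the stated limit. Subtracting \eqref{eq:U} at two levels gives the last assertion.

\end{document}
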